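# On the Limits of Frequency-Domain Identification Below the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when, and how fast, the consistency set of frequency-domain $\mathcal H_\infty$ identification shrinks to the true system. The system is analytic and bounded on a disk of radius $\rho>1$, and the noise has a positive magnitude bound. All lower bounds assume that the system lies strictly inside the prior set. The existing convergence result requires independent, circularly symmetric noise. We show that neither property is necessary. Suppose the noise has a limiting support whose points of maximal allowed magnitude lie, at each frequency, in an open half circle. Then the diameter tends to zero exactly when such points exist at every frequency and have negative winding number. For a class of independent noises that reach the bound in one smoothly varying direction, we find the exact rate on $N$ equally spaced frequencies. It is $(\ln N)^{5/3}N^{-2/3}$ for uniform disk noise plus a smooth systematic error of constant magnitude and negative winding number, when the noise bound is tight. Finally, we determine the best exponent that any noise allows. The diameter is always $\Omega(\rho^{-N/2})$ on the equally spaced grid and $\Omega(\rho^{-3N/4})$ for arbitrary frequencies. Deterministic examples attain the first order exactly and the second up to a factor $e^{O(\sqrt N)}$.

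**Keywords:** Frequency domain identification, set membership estimation, bounded noise, sample complexity, lower bounds, winding number.

## 1. Introduction

A model intended for robust control must come with an error bound. Set membership identification derives this bound from the consistency set, which collects all systems that agree with the prior information, the data and the noise bound. Its diameter determines, within a factor of two, the accuracy that can be certified. For frequency response data, the worst-case theory goes back to Helmicki et al. (1991) and Chen et al. (1995). In the worst case, more samples do not bring the error below the noise level.

Particular noise sequences can be much more informative, because a sample near the noise bound excludes many models. For finite-dimensional models, convergence of the membership set was studied by Bai et al. (1998) and Akçay (2004). Xu and Li (2025) showed that the noise need not approach every boundary point of the noise set. It suffices that it approach supporting hyperplanes that enclose a bounded region. For a disk, this still requires the noise to reach its bound in directions that surround the origin.

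In the frequency domain, Honarpisheh and Sznaier (2026) proved that the $\mathcal H_\infty$ diameter tends to zero for independent, circularly symmetric noise with mass near its bound. If the noise is within $s$ of the bound with probability of order $s^\beta$, their upper bound has order $(\ln N/N)^{2/(1+2\beta)}$. Their lower bound, of order $1/N$, is for uniform disk noise. Their proof finds, near every frequency, a large noise sample of every phase. It therefore does not cover systematic errors, which are a principal reason for using bounded noise models.

We ask how far the assumptions and the rates of that work can be improved. Causality couples the frequencies, so one noise direction per frequency can be enough. The closest earlier result is from approximation theory. Poreda (1972) proved that a nonzero continuous function on the circle has zero as a best analytic approximation exactly when it has constant modulus and negative winding number. Related conditions appear in Trefethen (1981) and Helton and Howe (1986). Those results concern optimality on the whole circle. We treat set-valued and random noise, and we obtain sharp bounds for finitely many samples.

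Sections 2 and 3 give the notation and the problem. Section 4 proves a winding number criterion for convergence. Section 5 considers independent noise that reaches its bound in one smooth direction. For negative winding number, the diameter has exact order $\ln N\,(\ln N/N)^{1/\beta}$. Section 6 proves lower bounds that hold for every noise vector, together with constructions that attain their exponents. Section 7 gives examples, and Section 8 concludes the paper.

## 2. Notation

We write $j$ for the imaginary unit, $\mathbb D_\rho=\{|z|<\rho\}$ and $\mathbb T=\{|z|=1\}$. Transfer functions are series $H(z)=\sum_{i\ge0}H_iz^i$ with real coefficients, so $z$ is the unit delay. Let
$$\|H\|_{\infty,\rho}=\sup_{\mathbb D_\rho}|H|,\qquad \|H\|_\infty=\sup_{\mathbb T}|H|.$$
The Taylor polynomial of degree $m$ is $H^{[m]}$. The sum of the moduli of the Fourier coefficients of $F$ is $\|F\|_W$. This norm is submultiplicative and dominates $\|F\|_\infty$.

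A function on $\mathbb T$ is *symmetric* if $F(\bar z)=\overline{F(z)}$. If $F$ is continuous and nowhere zero, $\operatorname{wind}F$ is its winding number about the origin. By the maximum principle, every polynomial satisfies
$$\|P\|_{\infty,\rho}\le\rho^{\deg P}\|P\|_\infty. \tag{1}$$

The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

## 3. Problem Formulation

We use the setting of Honarpisheh and Sznaier (2026). Fix $\rho>1$ and $K,\varepsilon>0$. The true system $H_0$ belongs to $\mathcal S=\{H:\|H\|_{\infty,\rho}\le K\}$. The data are
$$y_n=H_0(z_n)+\eta_n,\qquad |\eta_n|\le\varepsilon,\qquad n=0,\dots,N-1.$$
The points $z_n=e^{j\theta_n}$ are distinct and closed under conjugation, and conjugate points carry conjugate noise. The count $N$ includes the conjugate copies. The equally spaced grid is
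$$\theta_n=(2n+1)\pi/N,\qquad\text{so that } z_n^N=-1. \tag{2}$$

The consistency set and its diameter are
$$\mathcal T(y)=\{H\in\mathcal S:|y_n-H(z_n)|\le\varepsilon\text{ for all }n\},\qquad d_N=\sup_{H,H'\in\mathcal T(y)}\|H-H'\|_\infty.$$
The error of every algorithm that returns an element of $\mathcal T(y)$ is at most $d_N$. The worst-case error of any algorithm over $\mathcal T(y)$ is at least $d_N/2$. Our lower bounds concern this certified error. They do not limit the actual error of an estimator that uses further knowledge of the noise.

Let $\mathcal G=\mathcal T(y)-H_0$. Since $0\in\mathcal G$,
$$\sup_{G\in\mathcal G}\|G\|_\infty\le d_N\le2\sup_{G\in\mathcal G}\|G\|_\infty .$$
Every $G\in\mathcal G$ satisfies $\|G\|_{\infty,\rho}\le2K$, hence $|G_i|\le2K\rho^{-i}$, and
$$|G(z_n)-\eta_n|\le\varepsilon\quad\text{for all }n. \tag{3}$$
Conversely, define the margin
$$\mu=K-\|H_0\|_{\infty,\rho}.$$
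A transfer function that satisfies (3) and $\|G\|_{\infty,\rho}\le\mu$ belongs to $\mathcal G$. All lower bounds assume $\mu>0$. The upper bounds hold for every $H_0\in\mathcal S$.

We will often use that, for $|w|=\varepsilon$,
$$|g-w|\le\varepsilon\iff |g|^2\le2\Re(\bar wg). \tag{4}$$

Our objective is to decide for which noises $d_N\to0$, to find the rate, and to determine how small $d_N$ can be.

## 4. A Criterion for Convergence

We describe the noise by the set of values that it approaches at each frequency. No probability model is needed.

**Definition 1.** Let $X\subset\mathbb T\times\{|w|\le\varepsilon\}$ be compact and invariant under $(z,w)\mapsto(\bar z,\bar w)$. A sequence of experiments with $N\to\infty$ *fills* $X$ if all pairs $(z_n,\eta_n)$ lie in $X$, and the distance from each point of $X$ to the pairs of the $N$-sample experiment tends to zero.

Define the contact sets, and the frequencies at which they surround the origin, by
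$$\Gamma(z)=\{w:(z,w)\in X,\ |w|=\varepsilon\},\qquad Z=\{z\in\mathbb T:0\in\operatorname{conv}\Gamma(z)\}.$$
Circularly symmetric noise that approaches its bound at all frequencies has $Z=\mathbb T$. The condition $Z=\varnothing$ means that each $\Gamma(z)$ lies in an open half circle.

A *guide* is a continuous, symmetric, nowhere zero function $v$ on $\mathbb T$ such that
$$\Re(\bar w\,v(z))>0\qquad\text{for all }z\in\mathbb T,\ w\in\Gamma(z). \tag{5}$$

**Lemma 1.** *Suppose $Z=\varnothing$.*

*(a) If no $\Gamma(z)$ is empty, then guides exist and all have the same winding number $\kappa(X)$.*

*(b) If some $\Gamma(z)$ is empty, then there is a guide with nonnegative winding number.*

*(c) If there is a guide with winding number $\kappa$, then there is one of the form $\pm z^\kappa e^{p(z)}$ with $p$ a real polynomial.*

*Proof.* See Appendix A. ∎

By (4), a feasible error cannot point in the direction opposite to a guide. The argument principle turns this observation into the following criterion.

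**Theorem 1.** *Let the experiments fill $X$.*

*(a) If $Z$ is infinite, then $d_N\to0$.*

*(b) If $Z=\varnothing$, no $\Gamma(z)$ is empty, and $\kappa(X)<0$, then $d_N\to0$.*

*(c) In every other case with $Z=\varnothing$, if $\mu>0$, then $d_N\ge c$ for all $N$. This part only requires that the pairs $(z_n,\eta_n)$ lie in $X$.*

*Proof.* Suppose $d_N\not\to0$. By Montel's theorem, a subsequence of feasible errors converges locally uniformly on $\mathbb D_\rho$ to some $G\not\equiv0$. Since the experiments fill $X$, (3) gives $|G(z)-w|\le\varepsilon$ on $X$. By (4) and linearity in $w$,
$$|G(z)|^2\le2\Re(\bar wG(z))\qquad\text{for }w\in\operatorname{conv}\Gamma(z). \tag{6}$$

Part (a). By (6), $G$ vanishes on $Z$. If $Z$ is infinite, then $G\equiv0$, a contradiction.

Part (b). Take a guide $v=\pm z^\kappa e^p$ with $\kappa<0$. Then $F=G/v$ is analytic and nonconstant on $\mathbb D_\rho$, and $F(0)=0$. By (5) and (6), $F$ takes no negative real value on $\mathbb T$. By the argument principle, the number of solutions of $F(z)=-t$ in the unit disk is therefore the same for all $t>0$. It is zero for large $t$. It is positive for small $t$ by the open mapping theorem. This is a contradiction.

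Part (c). Lemma 1 gives a guide $v=\pm z^\kappa e^p$ with $\kappa\ge0$, which is an entire transfer function. The continuous function $\max\{\varepsilon-|w|,\Re(\bar wv(z))\}$ has a positive minimum on $X$. Hence, for all small $a>0$,
$$|av(z)-w|^2=|w|^2-2a\Re(\bar wv(z))+a^2|v(z)|^2\le\varepsilon^2\quad\text{on }X.$$
Fix such an $a$ with $a\|v\|_{\infty,\rho}\le\mu$. Then $av\in\mathcal G$ for every $N$. ∎

For identically distributed noise with a frequency-dependent phase shift, these cases are exhaustive.

**Corollary 1.** *Use the grid (2) with $N$ even, and let $\mu>0$. Let $\eta_n=u(z_n)\xi_n$, where $u$ is continuous, symmetric and of modulus one. For $\theta_n\in(0,\pi)$, let the $\xi_n$ be independent with a fixed common law. Suppose its support $\Xi\subset\{|w|\le\varepsilon\}$ is closed under conjugation, and put $\Gamma_0=\Xi\cap\{|w|=\varepsilon\}$. Then $d_N\to0$ almost surely if*
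$$0\in\operatorname{conv}\Gamma_0,\qquad\text{or}\qquad\Gamma_0\ne\varnothing\ \text{ and }\ \operatorname{wind}u<0.$$
*Otherwise $d_N\ge c$ for all $N$, almost surely.*

*Proof.* Fix an arc of the upper half circle and an open disk meeting $\Xi$. The probability that no sample on the arc has $\xi_n$ in the disk decays exponentially in $N$. Apply the Borel–Cantelli lemma to a countable base of arcs and disks. It shows that the experiments almost surely fill $X=\{(z,u(z)\xi):z\in\mathbb T,\ \xi\in\Xi\}$.

If $0\in\operatorname{conv}\Gamma_0$, then $Z=\mathbb T$. Otherwise $Z=\varnothing$. In that case $\Re w$ has one strict sign on $\Gamma_0$, because $\operatorname{conv}\Gamma_0$ contains the real part of each of its points. So $u$ or $-u$ is a guide, and Theorem 1 applies. ∎

**Remark 1.** When $X$ is the graph of a continuous function, parts (b) and (c) give the condition of Poreda (1972), and the use of the argument principle is classical. When $Z$ is finite and nonempty, the contact sets alone cannot decide convergence. Consider $X=\{(z,w):|w|\le\varepsilon(1-\omega(z))\}$ with $\omega=|1-z|^2/4$ or $\omega=e^{-1/|1-z|}$. Both choices have the same contact sets, with $Z=\{1\}$. In the first, $a(1-z)^2$ is feasible for all $N$ if $a$ is small and $\mu>0$. In the second, any limit error satisfies $|G|\le\varepsilon\omega$. It has a zero of infinite order at $1$, so $d_N\to0$.

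## 5. Stochastic Identification Bounds

We now find the rate when the noise reaches its bound in only one direction at each frequency. This is what happens when a systematic error of constant magnitude is added to random noise supported on a disk.

**Assumption 1.** The grid is (2) with $N$ even, and $\eta_n=u(z_n)\xi_n$, where $u$ is symmetric, of modulus one and of class $C^2$. For $\theta_n\in(0,\pi)$, the $\xi_n$ are independent with a fixed common law. For some $0<\varepsilon_0<\varepsilon$ and $\beta>0$,
$$|\xi_n-\varepsilon_0|\le\varepsilon-\varepsilon_0,\qquad q(s):=\Pr\{|\eta_n|\ge\varepsilon-s\}\asymp s^\beta\quad(0<s\le\varepsilon).$$

The following standard factorization shows how a negative winding number is used.

**Lemma 2.** *Let $u$ be symmetric, of modulus one and of class $C^2$, with $\operatorname{wind}u=-k<0$. Then $\bar u=z^kh/|h|$ on $\mathbb T$, where $h$ and $1/h$ are power series with real coefficients, and*
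$$\tau(m):=\sum_{i>m}\bigl(|h_i|+|(1/h)_i|\bigr)=o(1/m).$$

*Proof.* See Appendix A. ∎

Thus $|h|\,\Re(\bar uG)=\Re(z^khG)$ has mean zero on $\mathbb T$. The data bound this function from below, so they also bound its integral norm. Its positive part can still concentrate in a peak of width about $1/\ln N$. This accounts for the leading logarithm in the next theorem.

**Theorem 2.** *Let Assumption 1 hold and let $\mu>0$.*

*(a) If $\operatorname{wind}u<0$, then with probability $1-O(1/\ln N)$,*
$$c\,\ln N\left(\frac{\ln N}{N}\right)^{1/\beta}\le d_N\le C\,\ln N\left(\frac{\ln N}{N}\right)^{1/\beta}. \tag{7}$$
*The upper bound holds uniformly over all $H_0\in\mathcal S$.*

*(b) If $\operatorname{wind}u\ge0$, then $d_N\ge c$ for every $N$, almost surely.*

*Proof.* Part (a) is proved in Appendix B. For part (b), apply Theorem 1(c) to $X=\{(z,u(z)\xi):|\xi-\varepsilon_0|\le\varepsilon-\varepsilon_0\}$. Here $\Gamma(z)=\{\varepsilon u(z)\}$, and $u$ is a guide. ∎

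**Remark 2.** The exponent $1/\beta$ exceeds the exponent $2/(1+2\beta)$ that Honarpisheh and Sznaier (2026, Theorem 4) obtain from the same function $q$ with uniformly distributed phases. The two theorems concern different noise laws. Part (b) shows that no bound in terms of $q$ alone can tend to zero.

## 6. Bounds for Arbitrary Noise

We next ask how small the diameter can be under the most favorable noise. The lower bounds in this section hold for each noise vector. They therefore apply to every noise distribution and every confidence level.

### 6.1 Tangent perturbations

An error that is perpendicular to the noise at every sample violates (3) only to second order. The following lemma repairs this violation with a second-order correction.

**Lemma 3.** *Let $\mu>0$. Let $P,Q$ be real polynomials with $\|P\|_\infty=1$, $\deg P\le D$ and $\|Q\|_{\infty,\rho}\le C_0\varepsilon\rho^{2D}$. Suppose that, at every sample,*
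$$\Re(\bar\eta_nP(z_n))=0,\qquad Q(z_n)=\lambda_n\eta_n,\qquad|P(z_n)|^2\le\lambda_n\le1.$$
*Then $d_N\ge2a_0\rho^{-D}$, where $a_0=\min\{\varepsilon,\mu/(1+C_0)\}$.*

*Proof.* Put $a=a_0\rho^{-D}$ and $G_\pm=\pm aP+(a/\varepsilon)^2Q$. By (1),
$$\|G_\pm\|_{\infty,\rho}\le a_0+C_0a_0^2/\varepsilon\le\mu.$$
With $t=\lambda_na^2/\varepsilon^2\in[0,1]$,
$$|G_\pm(z_n)-\eta_n|^2=a^2|P(z_n)|^2+(1-t)^2|\eta_n|^2\le t\varepsilon^2+(1-t)\varepsilon^2=\varepsilon^2.$$
So $G_\pm\in\mathcal G$, and $\|G_+-G_-\|_\infty=2a$. ∎

### 6.2 Equally spaced frequencies

Tangency imposes one real equation for each conjugate pair of samples. On the grid (2), this count gives the exact answer.

**Theorem 3.** *Use the grid (2).*

*(a) If $\mu>0$, then every noise vector gives $d_N\ge c\rho^{-N/2}$, where $c$ depends only on $\rho,\varepsilon,\mu$.*

*(b) Let $\eta_n=\varepsilon u(z_n)$, where $u$ is symmetric, of modulus one and of class $C^2$, with $\operatorname{wind}u<0$. Then $d_N\le C\rho^{-N/2}$ for every $H_0\in\mathcal S$.*

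*Proof.* Part (b) is proved in Appendix C. For part (a), let $D=\lceil N/2\rceil$. The conditions $\Re(\bar\eta_nP(z_n))=0$ amount to $D$ homogeneous real linear equations. So a nonzero real polynomial of degree at most $D$ satisfies them. Scale it so that $\|P\|_\infty=1$.

Let $Q$ be the polynomial of degree less than $N$ with $Q(z_n)=\eta_n$. Its coefficients are real, and the discrete Parseval identity gives $\sum Q_i^2\le\varepsilon^2$. By the Cauchy–Schwarz inequality, $\|Q\|_{\infty,\rho}\le\varepsilon\rho^N/\sqrt{\rho^2-1}$. Lemma 3 applies with $\lambda_n=1$. ∎

**Remark 3.** Theorems 1 and 3 leave only two behaviors for a $C^2$ systematic error of magnitude $\varepsilon$ on the grid (2), when $\mu>0$. If its winding number is nonnegative, then $d_N\asymp1$. If it is negative, then $d_N\asymp\rho^{-N/2}$, and no random noise does better by more than a constant factor.

### 6.3 Arbitrary frequencies

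For clustered frequencies, the interpolant $Q$ above can be very large. We avoid this by making $P$ vanish at every second frequency and be tangent at the others. This costs three real equations for every two conjugate pairs. Because the two sets of frequencies interlace, the correction has a bound that does not depend on their spacing.

**Theorem 4.**

*(a) If $\mu>0$, then every choice of $N$ frequencies and every noise vector give $d_N\ge c\rho^{-3N/4}$, where $c$ depends only on $\rho,\varepsilon,\mu$.*

*(b) For every $N$, there are frequencies and a noise vector such that $d_N\le e^{C\sqrt N}\rho^{-3N/4}$ for every $H_0\in\mathcal S$.*

*Proof.* Part (b) is proved in Appendix D. For part (a), note that adding a sample can only shrink $\mathcal G$. After adding at most one conjugate pair with zero noise, the frequencies in $(0,\pi)$ are $\theta_1<\dots<\theta_{2r+1}$, with $r\le N/4$. Put $x_i=\cos\theta_i$ and $x=(z+z^{-1})/2$. For odd $i$, define
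$$B(x)=\prod_{l\text{ even}}(x-x_l),\qquad L_i(x)=\prod_{l\text{ odd},\ l\ne i}(x-x_l),\qquad w_i=\frac{B(x_i)}{L_i(x_i)}.$$
Both polynomials are monic of degree $r$. Lagrange interpolation gives $B=\sum w_iL_i$, so $\sum w_i=1$.

Pair each odd $l\ne i$ with its even neighbor $l'$ on the side toward $i$. This uses each even index once. The numbers $x_i-x_l$ and $x_i-x_{l'}$ have the same sign, so $w_i>0$. For $|z|=\rho$ and every $l$,
$$|x-x_l|=\frac{|z-z_l|\,|z-\bar z_l|}{2\rho}\ge\gamma:=\frac{(\rho-1)^2}{2\rho}.$$
The intervals between paired points are disjoint subsets of $[-1,1]$. Therefore
$$\left|\frac{L_i(x)}{B(x)}\right|\le\prod_{l\text{ odd},\ l\ne i}\left(1+\frac{|x_l-x_{l'}|}{\gamma}\right)\le e^{2/\gamma},\qquad|z|=\rho. \tag{8}$$

Choose a nonzero real polynomial $R$ of degree at most $r+1$ such that
$$P(z)=(1-z^2)\,z^rB(x)\,R(z)$$
satisfies the $r+1$ equations $\Re(\bar\eta_iP(z_i))=0$ for odd $i$. Scale $R$ so that $\|P\|_\infty=1$. The polynomial $P$ has degree at most $D=3r+3$. It vanishes at $\pm1$ and at $z_i$ for even $i$.

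For odd $i$, define real numbers $\alpha_i,\alpha_i'$ by $\alpha_i+j\alpha_i'=\eta_i\overline{P(z_i)}/P(z_i)$, taking both to be zero if $P(z_i)=0$. Set
$$Q(z)=P(z)^2\sum_{i\text{ odd}}w_i\frac{L_i(x)}{B(x)}\left(\alpha_i+\alpha_i'\,\frac{2z\sin\theta_i}{1-z^2}\right).$$
One factor $P$ cancels all denominators, so $Q$ is a real polynomial divisible by $P$. At $z_i$ with $i$ odd, only the $i$th term survives, and $2z_i\sin\theta_i/(1-z_i^2)=j$. Hence $Q(z_n)=|P(z_n)|^2\eta_n$ at every sample. By (1) and (8),
$$\|Q\|_{\infty,\rho}\le e^{2/\gamma}\left(1+\frac{2\rho}{\rho^2-1}\right)\varepsilon\rho^{2D}.$$
Lemma 3 completes the proof, since $D\le3N/4+3$. ∎

**Remark 4.** Part (a) also covers frequencies chosen adaptively, since it holds for each outcome. With $\varepsilon=0$, the worst-case diameter on the grid (2) has order $\rho^{-N}$ (Honarpisheh and Sznaier, 2026), so accuracy $\alpha$ takes about $\log_\rho(1/\alpha)$ samples. With any fixed $\varepsilon>0$ and the most favorable noise, it takes $(2+o(1))\log_\rho(1/\alpha)$ equally spaced samples, or $(4/3+o(1))\log_\rho(1/\alpha)$ freely placed samples, as $\alpha\to0$. The construction in part (b) shows that the exponent is sharp. It is not proposed as a practical experiment.

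## 7. Examples

The examples use the grid (2) with $N$ even, $\mu>0$, and noise that is independent on $(0,\pi)$.

### 7.1 Effect of a systematic error

Let $\eta_n=\varepsilon_0u(z_n)+\nu_n$, where $u$ is as in Assumption 1 and $\nu_n$ is uniform on the disk of radius $\varepsilon-\varepsilon_0$. A circular cap of height $s$ has area of order $s^{3/2}$. By (9) below, Assumption 1 holds with $\beta=3/2$. With probability tending to one,
$$d_N\asymp\begin{cases}(\ln N)^{5/3}N^{-2/3},&\operatorname{wind}u<0,\\ 1,&\operatorname{wind}u\ge0.\end{cases}$$
An arbitrarily small constant offset, $u=1$, thus prevents convergence, although the noise bound remains tight at every frequency. Advancing the same offset by one time step, $u=z^{-1}$, restores convergence.

### 7.2 Effect of the noise phase

Let $\xi_n\in[0,\varepsilon]$ be distributed as the magnitude of uniform disk noise. Then Assumption 1 holds with $\varepsilon_0=\varepsilon/2$ and $\beta=1$. With probability tending to one, $\eta_n=\xi_n/z_n$ gives $d_N\asymp(\ln N)^2/N$, whereas $\eta_n=\xi_n$ gives $d_N\asymp1$.

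Zero-mean noise can also converge slowly. Let $\eta_n=z_n\xi_n$ with $\xi_n$ uniform on $[-\varepsilon,\varepsilon]$, so that $q(s)=s/\varepsilon$. Corollary 1 gives $d_N\to0$. For $G=a(1-z^2)$,
$$|G(z_n)-\eta_n|^2=4a^2\sin^2\theta_n+\xi_n^2.$$
So (3) holds with probability at least $1-2Na^2/\varepsilon^2$. Taking $a=\varepsilon/(2\sqrt N)$ gives $d_N\ge\varepsilon/\sqrt N$ with probability at least $1/2$, for large $N$. The bound $(\ln N/N)^{2/3}$ for $\beta=1$ therefore fails if circular symmetry is weakened to symmetry under sign changes.

## 8. Conclusion

Consistency sets can shrink to the true system without randomness and without circular symmetry. For noise whose contact sets lie in open half circles, convergence requires contact at every frequency and is then decided by a winding number. Under Assumption 1, we found the exact rate, including its logarithmic factors. Over all noise vectors, and for systems strictly inside the prior set, the best exponential rates are $\rho^{-N/2}$ for equally spaced frequencies and $\rho^{-3N/4}$ for arbitrary ones. We have not addressed the exact rate for circularly symmetric noise, or whether the factor $e^{C\sqrt N}$ in Theorem 4 can be removed.

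## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix $z\in\mathbb T$. Since $0\notin\operatorname{conv}\Gamma(z)$, some constant $v_z$ satisfies $\Re(\bar wv_z)>0$ on $\Gamma(z)$. By compactness of $X$, the same constant works in a neighborhood of $z$. A partition of unity gives a continuous $v$ satisfying (5). Replacing it by $v(z)+\overline{v(\bar z)}$ makes it symmetric.

By compactness, (5) survives small uniform perturbations. On the upper half circle, replace $v$ by a nearby polygonal path that has real endpoints and avoids the origin. Its symmetric extension is a guide.

If no $\Gamma(z)$ is empty, (5) prevents a convex combination of guides from vanishing. This proves (a).

The set where $\Gamma(z)=\varnothing$ is open and closed under conjugation. If it is nonempty, it contains a closed arc $J$ of the open upper half circle, and its conjugate $\bar J$. Multiply $v$ by a continuous symmetric function of modulus one that equals $1$ outside $J\cup\bar J$ and has large positive winding number. This proves (b).

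For (c), write $v/|v|=\pm z^\kappa e^{j\phi(\theta)}$ with $\phi$ continuous, periodic and odd. Approximate $\phi$ uniformly by a finite sum $\sum p_i\sin i\theta$, and take $p=\sum p_iz^i$. ∎

*Proof of Lemma 2.* Write $\bar u=\pm z^ke^{j\phi}$, where $\phi=\sum_{i\ge1}p_i\sin i\theta$ is of class $C^2$. Then $\sum i^4p_i^2<\infty$, so $\sum i|p_i|<\infty$. Let $h=\pm\exp(\sum p_iz^i)$. The power series with $\sum(1+i)|a_i|<\infty$ form a Banach algebra. It contains $h$ and $1/h$, which gives $\tau(m)=o(1/m)$. ∎

## Appendix B. Proof of Theorem 2(a)

Put $t_N=(\ln N/N)^{1/\beta}$ and $\sigma_n=\varepsilon-\Re\xi_n\in[0,2\varepsilon]$. Expanding $|\xi_n-\varepsilon_0|^2\le(\varepsilon-\varepsilon_0)^2$ gives
$$\varepsilon^2-|\xi_n|^2\ge2\varepsilon_0\sigma_n,\qquad\text{hence}\qquad\varepsilon-|\xi_n|\le\sigma_n\le\frac{\varepsilon}{\varepsilon_0}(\varepsilon-|\xi_n|). \tag{9}$$
Therefore
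$$\Pr\{\sigma_n\le t\}\asymp t^\beta,\qquad0<t\le2\varepsilon. \tag{10}$$
Take $k$ and $h$ from Lemma 2. The function $|h|$ is bounded above and away from zero on $\mathbb T$. Throughout, $N$ is large.

**Upper bound.** Let $m=\lceil\ln N/(\beta\ln\rho)\rceil$, so that $\rho^{-m}\le t_N$. For $G\in\mathcal G$, (3) gives $\Re(\bar uG)(z_n)\ge-\sigma_n$. The real polynomial $A=z^kh^{[m]}G^{[m]}$ has degree at most $3m$ and no constant term. It satisfies
$$\|A-z^khG\|_\infty\le e_m:=\tau(m)\|G\|_\infty+C\rho^{-m}.$$
Thus $T(\theta)=\Re A(e^{j\theta})$ is a cosine polynomial with mean zero, and $T(\theta_n)\ge-C\sigma_n-e_m$.

Divide $[0,\pi)$ into $L=40m$ equal half-open intervals $I_l$. Let $\sigma_l^*$ be the smallest $\sigma_n$ with $\theta_n\in I_l$, and let $\bar\sigma$ be the average of the $\sigma_l^*$. The negative part of $T$ satisfies
$$T_-(\theta)\le C\sigma_l^*+e_m+\int_{I_l}|T'|,\qquad\theta\in I_l.$$
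Write $\|T\|_1=\pi^{-1}\int_0^\pi|T|$. Since $T$ has mean zero, $\|T_-\|_1=\|T\|_1/2$. Bernstein's inequality in $L^1$ states that $\|T'\|_1\le(\deg T)\|T\|_1$ (Zygmund, 1959, Chapter X). Averaging over $\theta$ gives
$$\tfrac12\|T\|_1\le C\bar\sigma+e_m+\frac{3\pi m}{L}\|T\|_1\le C\bar\sigma+e_m+\tfrac14\|T\|_1.$$
Each coefficient of $A$ has modulus at most $2\|T\|_1$, so $\|A\|_\infty\le6m\|T\|_1$. It follows that
$$\|G\|_\infty\le Cm(\bar\sigma+\rho^{-m})+Cm\,\tau(m)\|G\|_\infty.$$
Since $m\tau(m)\to0$, the last term can be absorbed. Hence $d_N\le Cm(\bar\sigma+t_N)$.

Each $I_l$ contains at least $cN/m$ samples. By (10), $\Pr\{\sigma_l^*>xt_N\}\le\exp(-cx^\beta)$ for all $x>0$. So the $L$ independent variables $\sigma_l^*/t_N$ have uniformly bounded second moments. Chebyshev's inequality gives $\bar\sigma\le Ct_N$ with probability $1-O(1/m)$. This proves the upper bound in (7).

**Lower bound.** Now let $m=\lfloor\ln N/(4k\beta\ln\rho)\rfloor$, $t=c_0t_N$ and $\mathcal B=\{n:\sigma_n<t\}$. The cardinality $|\mathcal B|$ is twice a binomial variable. By (10), its mean is at most $m/8$ if $c_0$ is a small constant. Hence $|\mathcal B|\le m/4$ with probability $1-O(1/m)$. We work on this event.

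Let
$$\Phi(z)=\frac2m\sum_{i=1}^{m-1}\left(1-\frac im\right)z^i.$$
On $\mathbb T$ we have $|\Phi|\le1$. The function $\Re\Phi+1/m$ is the Fejér kernel divided by $m$, so it is nonnegative and equals $1$ at $z=1$. With $\lambda=\varepsilon_0\min_{\mathbb T}|h|/(2\varepsilon)$, define
$$A(z)=\lambda t\left[\sum_{n\in\mathcal B}\Phi\bigl((\bar z_nz)^k\bigr)+\left(\frac m2-|\mathcal B|\right)\Phi(z^k)\right].$$
This polynomial has real coefficients and is divisible by $z^k$. The weights sum to $m/2$, so $\|A\|_\infty\le\lambda tm/2$ and
$$\Re A\ge-\frac{\lambda t}2\ \text{ on }\mathbb T,\qquad\Re A(z_n)\ge\frac{\lambda t}2\ \text{ for }n\in\mathcal B,\qquad A(1)\ge\lambda t\left(\frac m4-\frac12\right). \tag{11}$$

Set $G=z^{-k}A\,(1/h)^{[m]}$. Then $\|G\|_\infty\asymp mt$ and $\deg G\le2km$. By (1), $\|G\|_{\infty,\rho}\le CmtN^{1/(2\beta)}$, which is less than $\mu$ for large $N$.

It remains to check (3). Let $\omega_n=\overline{u(z_n)}G(z_n)$. Since $\tau(m)=o(1/m)$ and $m^2t\to0$, we have, uniformly in $n$,
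$$\omega_n=\frac{A(z_n)}{|h(z_n)|}+o(t),\qquad|\omega_n|^2=o(t).$$
The bound $|\xi_n|\le\varepsilon$ gives $|\varepsilon-\xi_n|^2\le2\varepsilon\sigma_n$. Using (9) and then the arithmetic–geometric mean inequality,
$$\begin{aligned}|\xi_n-\omega_n|^2-\varepsilon^2&\le-2\varepsilon_0\sigma_n-2\varepsilon\Re\omega_n+2\sqrt{2\varepsilon\sigma_n}\,|\omega_n|+|\omega_n|^2\\&\le-\varepsilon_0\sigma_n-2\varepsilon\,\frac{\Re A(z_n)}{|h(z_n)|}+o(t).\end{aligned}$$
By (11), this is at most $-ct+o(t)$ for $n\in\mathcal B$. For $n\notin\mathcal B$, it is at most $-\varepsilon_0t+\varepsilon_0t/2+o(t)$. Both are negative for large $N$. So $G\in\mathcal G$ and $d_N\ge cmt$. ∎

## Appendix C. Proof of Theorem 3(b)

We control the low and the high coefficients of the error with two different weights. This device is familiar from finite sections of Wiener–Hopf equations (Baxter, 1963).

Take $k$ and $h$ from Lemma 2, and let $G\in\mathcal G$. Put $V=\|G\|_W+\rho^{-N/2}$. All $o(\cdot)$ terms below are uniform in $G$. On $\mathbb T$, write
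$$z^kG=\sum_{i\ge1}g_iz^i,\qquad A=hz^kG=\sum_{i\ge1}a_iz^i,\qquad B=\frac{z^kG}{\bar h}=\sum_{i\in\mathbb Z}b_iz^i.$$
All coefficients are real, and $|g_i|\le C\rho^{-i}$. By (4), $f_n:=\Re(\bar uG)(z_n)\ge0$. Moreover,
$$\Re A(z_n)=|h(z_n)|f_n,\qquad\Re B(z_n)=f_n/|h(z_n)|.$$
For an absolutely convergent series $F=\sum F_iz^i$ with real coefficients, the grid (2) gives
$$\frac2N\sum_nz_n^{-i}\,\Re F(z_n)=\sum_{l\in\mathbb Z}(-1)^l(F_{lN+i}+F_{lN-i}). \tag{12}$$

*Step 1: the samples $f_n$ are small.* Splitting the convolution for $A$ gives
$$\sum_{i\ge2N/3}|a_i|\le\|h\|_W\sum_{i>3N/5}|g_i|+\tau(N/20)\|G\|_W=o(V/N). \tag{13}$$
Apply (12) to $A$ with $i=0$. Since $a_0=0$, the right side is $o(V/N)$. Since $f_n\ge0$, we obtain $N^{-1}\sum|f_n|=o(V/N)$. Thus the left side of (12) is $o(V/N)$, uniformly in $i$, for both $F=A$ and $F=B$.

*Step 2: the low coefficients.* As $i$ ranges over $0<i<N/2$, the indices $lN\pm i$ are all distinct. For $1\le i\le N/3$, those other than $i$ are negative or at least $2N/3$. Solve (12) for $a_i$, sum the moduli, and use (13). This gives $\sum_{i\le N/3}|a_i|=o(V)$. Since $z^kG=A/h$ and $1/h$ has only nonnegative powers,
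$$\sum_{i\le N/3}|g_i|=o(V). \tag{14}$$

*Step 3: the remaining coefficients.* The series $1/\bar h$ has only nonpositive powers, so $b_i=\sum_{l\ge0}(1/h)_l\,g_{i+l}$. By (14),
$$\sum_{i\le0}|b_i|\le\|1/h\|_W\sum_{i\le N/3}|g_i|+\tau(N/3)\|G\|_W=o(V).$$
Also,
$$\sum_{i\ge N/2}|b_i|\le\|1/h\|_W\sum_{i\ge N/2}|g_i|\le C\rho^{-N/2}.$$
For $0<i<N/2$, all indices in (12) other than $i$ lie in these two ranges. Solving (12) for $b_i$ and summing gives $\|B\|_W\le C\rho^{-N/2}+o(V)$. Finally,
$$\|G\|_W\le\|h\|_W\|B\|_W\le C\rho^{-N/2}+o(1)\|G\|_W.$$
So $\|G\|_\infty\le\|G\|_W\le C\rho^{-N/2}$ for large $N$. The remaining $N$ are covered by $d_N\le2K$. ∎

## Appendix D. Proof of Theorem 4(b)

Let $M=2\lceil\sqrt N/2\rceil$ and $r=\lfloor N/(2M)\rfloor$. Since $d_N\le2K$, we may assume that $N$ is large enough that $r\ge2$, $\rho^M\ge2$ and $1+1/N<\rho$.

*Construction.* Put $u(z)=z^{rM/2-1}$, and let $\Delta>0$ be small. For each $\vartheta\in(0,\pi)$ with $e^{jM\vartheta}=-1$, use the frequencies and noise values
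$$\theta=\vartheta+i\Delta,\qquad\eta=(-1)^i\varepsilon u(e^{j\theta}),\qquad i=0,\dots,2r-1.$$
With their conjugates, these are $2rM$ samples, and $N-2M<2rM\le N$. Place the remaining samples at other frequencies, closed under conjugation, with zero noise.

*The limit $\Delta\to0$.* Keep $N$ fixed. Let $G$ be a transfer function satisfying (3) and $\|G\|_{\infty,\rho}\le2K$, and put $f(\theta)=\Re(\bar uG)(e^{j\theta})$. Each derivative of $f$ and of $G(e^{j\theta})$ is bounded uniformly over such $G$. By (4),
$$(-1)^if(\vartheta+i\Delta)\ge\frac{|G(e^{j(\vartheta+i\Delta)})|^2}{2\varepsilon}.$$
The finite difference of order $2r-1$ satisfies
$$\sum_{i=0}^{2r-1}\binom{2r-1}{i}(-1)^if(\vartheta+i\Delta)=O(\Delta^{2r-1}),$$
and each of its terms is nonnegative. So $f=O(\Delta^{2r-1})$ and $G=O(\Delta^{r-1/2})$ at every point of the cluster.

Consequently, the divided differences of $f$ of order at most $2r-2$ tend to zero. So do those of $G(e^{j\theta})$ of order at most $r-1$. For any locally uniform limit $G$ as $\Delta\to0$, the function $G$ therefore vanishes to order at least $r$ at each root of $z^M+1$. The corresponding $f$ vanishes there to order at least $2r-1$. The roots in the lower half plane are covered by symmetry.

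*Size of a limit.* Write $G=(z^M+1)^rF/z$. Then $F$ is a transfer function with $F(0)=0$, and the maximum principle gives
$$\|F\|_{\infty,\rho}\le2K\rho\,(\rho^M-1)^{-r}\le2K\rho\,2^r\rho^{-rM}.$$
Let $E(z)=z^{M/2}+z^{-M/2}$. It is real on $\mathbb T$, and its zeros are the simple roots of $z^M+1$. We have $f=E^r\Re F$, so $\Re F$ vanishes to order at least $r-1$ at these roots.

The function $\Psi(z)=F(z)+F(1/z)$ equals $2\Re F$ on $\mathbb T$. Hence $\Psi/E^{r-1}$ is analytic on the annulus $1/\rho<|z|<\rho$. In this annulus $|\Psi|\le2\|F\|_{\infty,\rho}$, and on its boundary $|E|\ge\rho^{M/2}/2$. On $|z|=1+1/N$, we have $|E|^{r-1}\le2^{r-1}e^{1/4}\le2^r$. The maximum principle gives
$$|\Psi(z)|\le4^r\rho^{-(r-1)M/2}\|F\|_{\infty,\rho},\qquad|z|=1+1/N.$$
The coefficients of $F$ are the Laurent coefficients of $\Psi$ with positive index. Cauchy's estimates and $\sum_{i\ge1}(1+1/N)^{-i}=N$ now yield
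$$\|G\|_\infty\le2^r\|F\|_\infty\le2K\rho N\,16^r\rho^{-3rM/2+M/2}\le2K\rho N\,16^r\rho^{2M}\rho^{-3N/4}. \tag{15}$$

*Choice of $\Delta$.* For all sufficiently small $\Delta>0$, every transfer function satisfying (3) and $\|G\|_{\infty,\rho}\le2K$ obeys twice the bound (15). Otherwise, Montel's theorem would give a limit that violates (15). This choice of $\Delta$ does not depend on $H_0$. Since $r$ and $M$ are $O(\sqrt N)$, the theorem follows. ∎
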